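# A Short Convergence Proof for Augmented Lagrangian Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ruszczyński's convergence theorems for the diagonal quadratic approximation method are derived from one elementary inequality. Two substitutions in it give global convergence when the feasible sets of the blocks are bounded. A third gives linear convergence of the objective values under quadratic growth. Nonsmooth convex objectives, inexact subproblem solutions, rank-deficient blocks and nonunique minimizers are allowed, as in the original statements. The argument covers all the original stepsizes. For exact subproblem solutions and a suitable stepsize, it also reduces the dependence of the rate bound on the number of linked blocks from cubic to linear.

**Keywords:** Decomposition, Augmented Lagrangians, Jacobi Methods, Quadratic Growth.

## 1. Introduction

Large optimization models often consist of many parts that could be treated on separate processors, were it not for the constraints that join them. The standard convex model of this kind is

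$$\min\Big[f(x)=\sum_{i=1}^L f_i(x_i)\Big] \tag{1.1a}$$

$$Ax=\sum_{i=1}^L A_ix_i=b, \tag{1.1b}$$

$$x\in X=X_1\times\cdots\times X_L. \tag{1.1c}$$

Here each $f_i:R^{n_i}\to R$ is convex, each $X_i\subset R^{n_i}$ is nonempty, closed and convex, $A_i$ is an $m\times n_i$ matrix, and $b\in R^m$.

The diagonal quadratic approximation method (DQA) of Mulvey and Ruszczyński [4] minimizes the augmented Lagrangian of (1.1) by damped Jacobi steps. Ruszczyński analysed it in [9], whose numbering we follow; the journal version is [10]. For bounded $X$ and a stepsize restricted by the sparsity of $A$, his Theorem 1 gives global convergence. His main result, Theorem 2, adds a quadratic growth assumption and gives a linear rate, with an explicit ratio when the subproblems are solved exactly.

Our purpose is to prove both theorems in full by a much shorter argument. Sections 2 and 3 describe the setting and the method. Section 4 contains the only lemma and deduces global convergence. Section 5 deduces the rate, and section 6 evaluates the bounds for two classes of problems.

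The proof in [9] uses four lemmas. They estimate the error of a separable model, the progress in that model, the error in its $\epsilon$-subgradients, and the optimality gap at the subproblem solution. Convergence then requires a passage to the limit in $\epsilon$-subdifferentials and conjugate cones, and the rate requires separate treatment of exact and inexact solutions. Below we need only convexity, the Cauchy–Schwarz inequality and the completion of a square.

Several later works come close to these theorems. Tappenden, Richtárik and Büke [12] obtain a bound linear in the number of linked blocks, under strong convexity, for the related parallel coordinate descent method of [8]. Park's theory of additive Schwarz methods [6] includes exact Jacobi steps, with a linear rate under a growth condition that forces the minimizer to be unique. Jiang, Park and Xu [2] refine that theory for randomized methods. Closest to our argument are the analyses of inexact successive quadratic approximation by Lee and Wright [3] and, under quadratic growth, by Peng, Zhang and Zhang [7]. They assume strongly convex subproblems and use a different accuracy test.

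Our ingredients come from this literature. Lemma 1 is a damped, inexact, semidefinite form of the basic proximal gradient inequality (cf. [1, Lemma 2.3]). Comparison with a point between the iterate and a solution is Nesterov's device [5], used also in [2, 3, 6, 7]. The sparsity bound (3.5) is equivalent to one half of [9, Lemma 1], and bounds of this type underlie [8, 12]. For positive definite metrics and exact steps, the analogue of our stepsize condition appears in Salzo [11].

The simplification lies in how these ingredients are combined. The analyses in [2, 3, 6, 7] estimate the optimal value of a model problem and relate the actual decrease to it. Inexact solutions [3, 7], and steps for which the model is not an upper bound [2], then need further estimates. We never introduce that optimal value. The accuracy test is used directly, with both the comparison point and the step length left free, so that one inequality covers every case and yields every conclusion.

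Norms without subscripts are Euclidean or spectral. For $\epsilon\ge0$, the relation $h_i\in\partial_\epsilon f_i(x_i)$ means that

$$f_i(z_i)\ge f_i(x_i)+\langle h_i,z_i-x_i\rangle-\epsilon\quad\text{for all } z_i\in R^{n_i}. \tag{1.2}$$

## 2. Preliminaries

At each of its iterations, the method of multipliers fixes $\pi\in R^m$ and solves

$$\min_{x\in X}\Big[\Lambda(x)=f(x)+\langle\pi,b-Ax\rangle+\frac\rho2\|b-Ax\|^2\Big], \tag{2.1}$$

where $\rho>0$. Both theorems concern this inner problem, so we omit $\pi$ and the outer iteration counter from the notation. The function $\Lambda$ is finite and convex, hence continuous. We write $\hat\Lambda$ for the optimal value of (2.1) and $\hat X$ for its solution set. This set is closed, and it is nonempty when $X$ is bounded.

## 3. The separable approximation

Given $y\in X$, DQA approximately minimizes $\Lambda$ over each block while the other blocks are held at $y$. It then moves from $y$ towards the result. Its parameters are a stepsize $\tau$ and a tolerance $\mu\in[0,1)$.

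**The DQA Method**

**Step 0.** Choose $y^0\in X$ and put $s=0$.

**Step 1.** With $y=y^s$, find for every $i$ a point $x_i\in X_i$, a number $\epsilon_i\ge0$ and a vector $h_i\in\partial_{\epsilon_i}f_i(x_i)$ such that

$$\Big\langle h_i-A_i^T\pi-\rho A_i^T\Big(b-A_ix_i-\sum_{j\ne i}A_jy_j\Big),\ z_i-x_i\Big\rangle\ge0\quad\text{for all } z_i\in X_i, \tag{3.1}$$

$$\epsilon_i\le\frac{\mu\rho}2\|A_i(x_i-y_i)\|^2. \tag{3.2}$$

Put $x^s=(x_1,\dots,x_L)$ and $d^s=x^s-y^s$.

**Step 2.** Stop if $A_id_i^s=0$ for all $i$. Otherwise put $y^{s+1}=y^s+\tau d^s$ and repeat Step 1 with $s+1$ in place of $s$.

Conditions (3.1)–(3.2) are conditions (3.8)–(3.9) of [9] with the definitions written out, except that we let $\epsilon_i$ vary with $i$. Our $x^s$ and $y^s$ are called $x^{k,s}$ and $\tilde x^{k,s}$ there. For $\mu=0$, Step 1 is exact minimization. The results below apply to any sequences that obey these rules.

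Let $N+1$ be the largest number of blocks that occur in one row of (1.1b). Thus $N$ is the *number of neighbors* of [9]. We assume $N\ge1$, since otherwise (2.1) already splits into independent problems. The stepsize condition of [9] is

$$0<\tau<\frac{1-\mu}{N}. \tag{3.3}$$

We put $\kappa(t)=2-\mu-t(N+1)$ and require only

$$0<\tau\le1,\qquad \kappa:=\kappa(\tau)>0. \tag{3.4}$$

Condition (3.3) implies (3.4), because $\kappa=(1-\mu-\tau N)+(1-\tau)$.

Finally, define a positive semidefinite form and its seminorm by

$$\langle u,v\rangle_D=\sum_{i=1}^L\langle A_iu_i,A_iv_i\rangle,\qquad \|u\|_D^2=\langle u,u\rangle_D.$$

Each coordinate of $Au=\sum_iA_iu_i$ is a sum of at most $N+1$ nonzero terms. Applying the Cauchy–Schwarz inequality to each coordinate gives

$$\|Au\|^2\le(N+1)\|u\|_D^2. \tag{3.5}$$

## 4. Convergence

The following inequality compares any point of the segment $[y,x]$ with any point of $X$.

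**Lemma 1.** *Let $x$ be obtained from $y\in X$ by Step 1, and let $d=x-y$. Then for all $z\in X$ and $t\in[0,1]$,*

$$\Lambda(y+td)\le(1-t)\Lambda(y)+t\Lambda(z)+t\rho\Big(\langle d,z-y\rangle_D-\frac{\kappa(t)}2\|d\|_D^2\Big). \tag{4.1}$$

*Proof.* Put $p=\pi+\rho(b-Ay)$. Expanding the penalty term about $y$ shows that

$$\ell(u):=\Lambda(u)-\frac\rho2\|A(u-y)\|^2=f(u)-\langle p,Au\rangle+\text{const}.$$

Thus $\ell$ is convex, $\ell\le\Lambda$, and $\ell(y)=\Lambda(y)$. Convexity and (3.5) give

$$\Lambda(y+td)=\ell(y+td)+\frac{\rho t^2}2\|Ad\|^2\le(1-t)\Lambda(y)+t\ell(x)+\frac{\rho t^2}2(N+1)\|d\|_D^2. \tag{4.2}$$

The first vector in (3.1) equals $h_i-A_i^Tp+\rho A_i^TA_id_i$. Hence (1.2) and (3.1) yield

$$f_i(x_i)-\langle p,A_ix_i\rangle\le f_i(z_i)-\langle p,A_iz_i\rangle+\rho\langle A_id_i,A_i(z_i-x_i)\rangle+\epsilon_i.$$

Sum over $i$, and use (3.2), $\ell(z)\le\Lambda(z)$ and $z-x=(z-y)-d$. The result is

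$$\ell(x)\le\Lambda(z)+\rho\langle d,z-y\rangle_D-\frac\rho2(2-\mu)\|d\|_D^2.$$

Inserting this into (4.2) gives (4.1). ∎

**Theorem 1.** *Let $X$ be bounded and let $\tau$ satisfy (3.4), as it does under (3.3). If the method stops at iteration $s$, then $x^s$ solves (2.1). Otherwise:*

*(a) $A_i(x_i^s-y_i^s)\to0$ for every $i$;*

*(b) every accumulation point of $\{x^s\}$ solves (2.1).*

*Proof.* All iterates lie in $X$, because $0<\tau\le1$. With $t=\tau$ and $z=y^s$, inequality (4.1) reads

$$\Lambda(y^{s+1})\le\Lambda(y^s)-\frac{\tau\rho\kappa}2\|d^s\|_D^2.$$

Since $\Lambda$ is bounded below on $X$, an infinite run has $\|d^s\|_D\to0$, which is (a).

With $t=1$ and $z=\hat x\in\hat X$, inequality (4.1) reads

$$\Lambda(x^s)\le\hat\Lambda+\rho\langle d^s,\hat x-y^s\rangle_D-\frac{\rho\kappa(1)}2\|d^s\|_D^2.$$

If the method stops, the last two terms vanish and $x^s$ is optimal. Otherwise they tend to zero, by (a) and the boundedness of $X$, so $\Lambda(x^s)\to\hat\Lambda$. As $\Lambda$ is continuous and $X$ is closed, (b) follows. ∎

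## 5. Speed of convergence

For the rate we make the same growth assumption as [9].

**Quadratic Growth Condition.** The set $\hat X$ is nonempty and, for some $\gamma>0$,

$$\Lambda(x)-\hat\Lambda\ge\gamma\,[\operatorname{dist}(x,\hat X)]^2\quad\text{for all } x\in X. \tag{5.1}$$

We write $\alpha=\max_i\|A_i\|$ and $K=\rho\alpha^2/\gamma$. Note that $K>0$, because $N\ge1$.

**Theorem 2.** *Assume the Quadratic Growth Condition, and let $\tau$ satisfy (3.4), as it does under (3.3). Then every step of the method satisfies*

$$\Lambda(y^{s+1})-\hat\Lambda\le q\,\big(\Lambda(y^s)-\hat\Lambda\big),\qquad q=1-\frac{\tau\kappa}{\kappa+2K}\in(0,1). \tag{5.2}$$

*If $\mu=0$ and (3.3) holds, then $q$ may be replaced by the ratio of [9, Theorem 2],*

$$q_0=1-\frac{\tau(1-\tau N)}{2\rho\alpha^2N^2\gamma^{-1}+1}. \tag{5.3}$$

*Proof.* Write $y=y^s$, $d=d^s$ and $\Delta=\Lambda(y)-\hat\Lambda$. Let $\hat x$ be the point of $\hat X$ nearest to $y$, and put

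$$z=y+\theta(\hat x-y)\in X,\qquad\theta=\frac{\kappa}{\kappa+K}.$$

By convexity, $\Lambda(z)-\hat\Lambda\le(1-\theta)\Delta$. Completing the square, and then using $\|u\|_D\le\alpha\|u\|$ and (5.1), we get

$$\rho\Big(\langle d,z-y\rangle_D-\frac\kappa2\|d\|_D^2\Big)\le\frac{\rho}{2\kappa}\|z-y\|_D^2\le\frac{\rho\alpha^2\theta^2}{2\kappa}\|\hat x-y\|^2\le\frac{K\theta^2}{2\kappa}\Delta.$$

Therefore (4.1) with $t=\tau$ gives

$$\Lambda(y^{s+1})-\hat\Lambda\le\Big[1-\tau\theta\Big(1-\frac{K\theta}{2\kappa}\Big)\Big]\Delta.$$

This proves (5.2), because

$$\theta\Big(1-\frac{K\theta}{2\kappa}\Big)=\theta\Big(1-\frac K{2\kappa+2K}\Big)\ge\theta\Big(1-\frac K{\kappa+2K}\Big)=\frac\kappa{\kappa+2K}.$$

If $\mu=0$ and (3.3) holds, then $c=1-\tau N$ satisfies $0<c\le\min(1,\kappa)$. Hence

$$\frac\kappa{\kappa+2K}\ge\frac c{c+2K}\ge\frac c{1+2KN^2},$$

that is, $q\le q_0$. ∎

Theorems 1 and 2 contain all the assertions of the two theorems of [9]. Boundedness of $X$ is not used in Theorem 2.

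To compare the constants, take $\mu=0$. The stepsize $\tau=1/(N+1)$ in (5.2) and the best stepsize $\tau=1/(2N)$ in (5.3) give, respectively,

$$1-q=\frac1{(N+1)(1+2K)},\qquad 1-q_0=\frac1{4N(1+2KN^2)}. \tag{5.4}$$

Thus the cubic dependence on $N$ in [9] comes from the estimates rather than from the method. A variant of Example 1 of [9] shows how little room for improvement remains.

**Example 1.** Let $L=N+1$, $X_i=[-1,1]$, $A_i=1$, $b=\pi=0$ and $\mu=0$.

First take $f_i(x_i)=x_i^2/2$. Then $\hat X=\{0\}$ and (5.1) holds with $\gamma=1/2$, so $K=2\rho$. If $y\in X$ is nonzero and its coordinates sum to zero, Step 1 returns $x=\rho y/(1+\rho)$. Each iteration from such a point multiplies $y$ by $1-\tau/(1+\rho)$ and the optimality gap by the square of this number. The relative decrease of the gap is therefore at most

$$\frac{2\tau}{1+\rho}\le\frac{8\tau}{1+2K}.$$

For $\tau=1/(N+1)$, the value of $1-q$ in (5.4) is thus best possible up to a factor of 8.

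Next take $f=0$, $y^0=(1/N,\dots,1/N)$ and $\tau=2/(N+1)$, so that $\kappa=0$. Then $x^s=-Ny^s$ and $y^{s+1}=-y^s$ for all $s$, and both (a) and (b) of Theorem 1 fail. Hence, for $\mu=0$, the condition $\kappa>0$ cannot be relaxed to $\kappa\ge0$.

## 6. Applications

We return to two classes of problems discussed in [9], assuming in both that $X$ is bounded and that the Quadratic Growth Condition holds.

**Example 2:** *Stochastic programs decomposed by scenario*

When nonanticipativity is expressed by equations between pairs of scenarios, $N=1$. Theorems 1 and 2 then apply for $0<\tau<1-\mu/2$, whereas (3.3) requires $\tau<1-\mu$. In particular, the stepsize $\tau=1/2$ is admissible for every tolerance $\mu\in[0,1)$, and it gives

$$q=1-\frac{1-\mu}{2(1-\mu+2K)}.$$

**Example 3:** *Constraints linking all blocks*

In multicommodity flow problems one constraint may involve every block, so that $N=L-1$. Take $\mu=0$ and $\tau=1/L$. By (5.4), the optimality gap in (2.1) falls to a fraction $\delta\in(0,1)$ of its initial value within

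$$\big\lceil L(1+2K)\ln(1/\delta)\big\rceil$$

iterations, unless the method stops earlier at a solution. For fixed $K$ and $\delta$, the corresponding bound from (5.3) grows as $L^3$.
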